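# On the Value of Capacity and Foresight for Large Storage Devices under Correlated Market Prices

Claude

*Autonomous unpublished manuscript*

Abstract—**We consider a lossy, rate-limited storage device that maximizes its long-run average profit. Prices and side information may follow any periodically stationary, rapidly mixing process, subject to moment, continuity and nondegeneracy conditions. We determine the capacity needed to come within Λ of the profit of an unlimited store, asymptotically as Λ → 0, both for causal operation and under perfect foresight.**

**Both answers are given by one-dimensional integrals in which all temporal correlation enters through a single factor. The causal optimum is asymptotically attained by a bid curve that depends only on the state of charge. If the price density is continuous and positive at the trading thresholds, a causal device needs asymptotically $\sqrt6$ times the capacity of a device with perfect foresight. The transition between the two occurs when the look-ahead is of the order of the squared capacity.**

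## I. Introduction

As weather-dependent generation grows, storage is asked to move energy over longer periods. An investor in such an asset must decide how much capacity to install behind a given converter. The answer depends on how well the asset can be operated under uncertainty.

Planning studies often avoid this difficulty by assuming that future prices are known. An actual owner submits bids without that knowledge, faces correlated prices, and loses energy in every cycle. We ask how such an owner should bid, and how much capacity makes up for the missing information.

Kefayati and Baldick [1] derived a recursion for the marginal value of energy in a lossless device. It is cheap to evaluate for independent prices, and they left open both losses and efficient computation under correlation. Related structural results appear in [2], [3], and Cruise *et al.* [4] treat known prices by duality. For independent, identically distributed prices, Aggarwal *et al.* [5] bound the competitive ratio against perfect foresight. Anunrojwong *et al.* [6] find the order of the regret when capacity is proportional to the horizon, in terms of the price distribution near its median. Inverse-square losses, up to logarithms, are known for energy-harvesting batteries [7].

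The closest exact results concern Brownian models. Ata, Harrison and Shepp [8] solve a finite-buffer drift control problem by an integral of the form (6) below. Lifshits and Setterqvist [9] find the least quadratic energy needed to follow a Wiener path causally. Lifshits and Podchishchailov [10] find the anticipating value through the truncated variation of Brownian motion with drift, and [11] treats anticipating pursuit of random walks. The constants $\pi^2$ and $\pi^2/6$ below, and the cotangent and squared-sine profiles, come from these works.

Our contribution is to prove that the discrete storage problem obeys explicit laws of this kind, with losses, rate limits and general rapidly mixing prices. Three consequences follow for large devices:

- Correlation multiplies the required capacity by one number. This reduces the correlated problem of [1] to the independent one.
- An explicit bid curve that uses no forecasts is asymptotically optimal.
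- For regular price distributions, foresight is worth a factor $\sqrt6$ in capacity, whatever the efficiency and the correlation. Look-ahead of smaller order than the squared capacity gains none of this.

The first two statements need no scaling assumption on the price distribution.

Section II gives the model, Section III the results, and Section IV the remaining questions. Proofs are in the appendices.

## II. System Model

Let $Z_t$, $t\in\mathbb Z$, collect everything observed in slot $t$, such as the price $p_t$, weather, forecasts and time of day. Its law is invariant under a shift by $d$ slots. We write $\bar{\mathbb E}$ for expectation averaged over one period. The State of Charge (SoC) obeys

$$x_{t+1}=x_t+a_t,\qquad 0\le x_t\le C,\qquad \underline a\le a_t\le\bar a, \tag{1}$$

with $x_0=C/2$. Units are chosen so that $-1\le\underline a<0<\bar a\le1$. The reward in slot $t$ is $r_t(a_t)=r(Z_t,a_t)$.

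The main example is the price taker of [1], with loss factors $0<\eta^-\le1\le\eta^+$:

$$r_t(a)=\begin{cases}-p_ta/\eta^-,&a\ge0,\\-p_ta/\eta^+,&a\le0.\end{cases} \tag{2}$$

At negative prices we use the concave envelope of (2), which allows a slot to be shared between charging and discharging. General concave rewards can also represent convex wear costs and price impact.

If stored energy is valued at $m$, let $a_t(m)$ be the largest maximizer in

$$\psi_t(m)=\max_{\underline a\le a\le\bar a}\{r_t(a)+ma\},$$

and set $\mu(m)=\bar{\mathbb E}\,a_t(m)$. Both $a_t$ and $\mu$ are nondecreasing, and $\psi_t'=a_t$ almost everywhere. For a zero $m^*$ of $\mu$, define

$$V=\bar{\mathbb E}\,\psi_t(m^*),\qquad G(m)=\int_{m^*}^m\mu(s)\,ds,\qquad \sigma^2=\lim_{T\to\infty}\frac1T\operatorname{Var}\sum_{t=0}^{T-1}a_t(m^*). \tag{3}$$

We make three assumptions.

**(A1)** Let $\beta(j)$ be the supremum over $t$ of the total variation distance between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+j}$ and the product of their laws. Then $\beta(j)$ decays faster than every power of $j$.

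**(A2)** The reward $r_t$ is concave and $K_t$-Lipschitz, $r_t(0)$ is integrable, and $\bar{\mathbb E}K_t^{1+\nu}<\infty$ for some $\nu>0$.

**(A3)** The function $\mu$ is Hölder continuous, and $\sigma^2>0$.

Geometrically ergodic Markov chains in steady state satisfy (A1), in any dimension [12]. For (2), let $F$ be the price distribution function averaged over a period. Then

$$\mu(m)=\bar aF(\eta^-m)+\underline a\,(1-F(\eta^+m)),\qquad m\ge0, \tag{4}$$

and a bounded price density gives the continuity in (A3).

The zeros of $\mu$ form a nonempty compact interval, possibly a point. Fix a compact interval $I$ that contains them in its interior. Note that $V$ and $G$ depend only on single-slot distributions.

A policy has *look-ahead* $H$ if $a_t$ is a function of $(Z_s)_{s\le t+H}$. Thus $H=0$ is causal operation and $H=\infty$ is perfect foresight. The *shortfall* of a policy is

$$V-\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,r_t(a_t). \tag{5}$$

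It is nonnegative, since $r_t(a_t)\le\psi_t(m^*)-m^*a_t$ and $\sum_ta_t$ is bounded. Let $\Delta_H(C)$ be its infimum over policies with look-ahead $H$. This is nonincreasing in $C$ and $H$. The capacity required for shortfall $\Lambda$ is

$$C_H(\Lambda)=\inf\{C:\Delta_H(C)\le\Lambda\}.$$

Finally, a *bid curve* is a nonincreasing function $\theta$ of the SoC. Its policy requests $a_t(\theta(x_t))$ and cuts the request at the capacity limits. For (2) and $\theta\ge0$, this is an offer to buy below $\eta^-\theta(x_t)$ and to sell above $\eta^+\theta(x_t)$. It can be submitted before $p_t$ is known.

## III. Optimal Operation and Sizing of Large Storage Assets

Our first result solves the causal problem.

**Theorem 1.** *Assume (A1)–(A3), and let*

$$N=N(\Lambda)=\frac{\sigma^2}{2}\int_I\frac{dm}{\Lambda+G(m)}. \tag{6}$$

*Then $N\to\infty$ as $\Lambda\to0$, and the following hold for all sufficiently small $\Lambda>0$.*

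*(a) $|C_0(\Lambda)-N|\le2N^{4/5}$.*

*(b) A continuous bid curve achieves shortfall at most $\Lambda$ with capacity at most $N+2N^{4/5}$. Its range is $J=\{m:|\mu(m)|\le N^{-3/4}\}$. It is constant on two end layers of width $O(N^{3/4}\log N)$, and between them it solves*

$$\theta'(x)=-\frac{2\,[\Lambda+G(\theta(x))]}{(1+N^{-1/5})\,\sigma^2}. \tag{7}$$

The proof is in Appendix I.

The lower bound in (a) applies to policies that use the entire history of $Z_t$. The matching bid curve needs only a scalar integration, whatever the dimension of $Z_t$.

For perfect foresight we use a family of auxiliary stores of capacity $C$. For $m>m^*$, let such a store start full, request $a_t(m)$ in every slot, and cut requests at the capacity limits. Let $U_T(m)$ be the total discharge denied in the first $T$ slots. For $m<m^*$, start the store empty and count the charge denied instead.

**Theorem 2.** *Assume (A1)–(A3).*

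*(a) For every $C>0$, the limits $\bar U(m)=\lim_T\mathbb EU_T(m)/T$ exist, and*

$$\Delta_\infty(C)=\int_{\mathbb R}\bar U(m)\,dm .$$

*(b) Define*

$$Q(C)=\int_I\frac{|\mu(m)|}{\exp(2|\mu(m)|C/\sigma^2)-1}\,dm, \tag{8}$$

*where the integrand is $\sigma^2/(2C)$ if $\mu(m)=0$. For all sufficiently large $C$,*

$$Q(C+3C^{4/5})\le\Delta_\infty(C)\le Q(C-3C^{4/5}).$$

Comparing (6) and (8) separates the effect of correlation from that of foresight.

**Corollary 1.** *Assume (A1)–(A3), and let $\Lambda\to0$.*

*(a) Let $\sigma_0^2$ be the period average of $\operatorname{Var}a_t(m^*)$, and set $\tau=\sigma^2/\sigma_0^2$. For $H\in\{0,\infty\}$, the capacity $C_H(\Lambda)$ is asymptotic to $\tau$ times its value for independent $Z_t$ with the same marginals.*

*(b) Suppose $\mu(m^*+z)\sim\kappa\operatorname{sgn}(z)|z|^\gamma$ as $z\to0$, with $\kappa,\gamma>0$. With $q=1+1/\gamma$ and $\zeta$ the Riemann zeta function,*

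$$\frac{C_0(\Lambda)}{C_\infty(\Lambda)}\to\frac{2\pi}{\sin(\pi/q)\,[2\,\Gamma(q+1)\,\zeta(q)]^{1/q}}. \tag{9}$$

*For $\gamma=1$ this limit is $\sqrt6$.*

*(c) If $\mu$ vanishes on an interval of positive length, then $C_0(\Lambda)/C_\infty(\Lambda)\to1$.*

Both statements are proved in Appendix II.

The case $\gamma=1$ is the usual one. By (4), it holds when $m^*>0$ and the price density is continuous and positive at the thresholds $\eta^\pm m^*$. In that case we can also say how far ahead one must see in order to benefit.

**Theorem 3.** *Assume (A1)–(A3) and that $\mu$ has derivative $\kappa>0$ at $m^*$. Let $C\to\infty$, with $H=H(C)$.*

*(a) If $H/C^2\to0$, then*

$$\Delta_H(C)\sim\frac{\pi^2\sigma^4}{2\kappa C^2}. \tag{10}$$

*Moreover, take any policies with this look-ahead whose shortfalls satisfy (10). Let $\Pi_C$ be any limit point, as $T\to\infty$, of the average of the laws of $x_t/C$ over $0\le t<T$. Then $\Pi_C$ converges weakly to the law with density $2\sin^2(\pi y)$ on $[0,1]$.*

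*(b) If $H/C^2\to\infty$, then*

$$\Delta_H(C)\sim\frac{\pi^2\sigma^4}{12\kappa C^2}. \tag{11}$$

The proof is in Appendix III.

A device fills in $O(C)$ slots. Hence even exact forecasts covering any fixed number of filling times leave the leading term of the shortfall unchanged.

As an example, take a lossless device with unit rates and stationary Gaussian autoregressive prices with correlations $\rho^j$, $0\le\rho<1$. Then $\kappa V=2/\pi$, and the arcsine formula for Gaussian signs gives

$$\tau=\sigma^2=1+\frac4\pi\sum_{j\ge1}\arcsin\rho^j,\qquad \frac{\Delta_0(C)}V\sim\frac{\pi^3\tau^2}{4C^2}.$$

In general, if $G$ is replaced by its quadratic approximation and the vanishing corrections are dropped, (7) gives the curve

$$\theta(x)=m^*+\frac{\pi\sigma^2}{\kappa C}\cot\frac{\pi x}C .$$

## IV. Conclusion and Future Directions

Under (A1)–(A3), we obtained asymptotically exact sizing laws for lossy storage, an asymptotically optimal bid curve, and the capacity equivalent of perfect foresight.

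The asymptotic laws concern devices that are large compared with both the period and the memory of prices. We have not quantified how large, and we make no claim about their accuracy for short-duration batteries. Self-discharge, discounting and long-memory prices are not covered. The regime in which $H/C^2$ has a positive finite limit remains open.

## Appendix I – Proof of Theorem 1

In all appendices we replace $r_t(a)$ by $r_t(a)+m^*a$. This preserves shortfalls and the assumptions, and makes $m^*=0$. Define

$$\ell_t(a)=\psi_t(0)-r_t(a)\ge0,\qquad g_t(m)=\int_0^m(a_t(s)-a_t(0))\,ds .$$

The shortfall is the upper limit of the time average of $\mathbb E\ell_t(a_t)$. Also $\bar{\mathbb E}g_t=G$, and the definition of $\psi_t$ gives

$$\ell_t(a)\ge m\,(a-a_t(0))-g_t(m), \tag{12}$$

with equality at $a=a_t(m)$.

Consider a block of $B$ slots starting at $t_0$, where $B$ is a multiple of $d$. Unmarked sums run over this block. Put $X=x_{t_0}$, $X'=x_{t_0+B}$ and $S=\sum a_t(0)$. Covariances at lag $j$ are $O(\beta(j))$, so

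$$\mathbb ES=0,\qquad\mathbb ES^2=\sigma^2B+O(1). \tag{13}$$

For a nonincreasing $C^1$ function $\theta$ on $\mathbb R$, write $k=-\theta'$ and let $f$ be an antiderivative of $\theta$. Apply (12) with $m=\theta(X+S)$ and use the concavity of $f$. For every feasible path,

$$\sum\ell_t(a_t)\ge f(X')-f(X+S)-\sum g_t(\theta(X+S)). \tag{14}$$

**A block estimate.** For a large parameter $N$, set

$$\epsilon=N^{-1/5},\qquad\delta=N^{-3/4},\qquad b=\lceil N^{1/100}\rceil,\qquad B\sim N^{1/2}.$$

Let $J=[m_-,m_+]=\{|\mu|\le\delta\}$, which lies in $I$ for large $N$. Put

$$W=\sum(a_t(m_+)-a_t(m_-)),\qquad\text{so that}\quad\mathbb EW=2\delta B.$$

A quantity is *negligible*, written negl, if it is smaller than every power of $1/N$. Call $\theta$ *admissible* if $k>0$, $\log k$ is $O(\delta)$-Lipschitz, and $|\theta|+k\le N^{O(1)}$ on $[0,C]$. All estimates are uniform in the policy and in $t_0\ge b$.

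For a causal policy, with any fixed initial SoC, put $Y=x_{t_0-b}$. Then $|X-Y|\le b$. By (A1), in the expectation of any function bounded by $N^{O(1)}$, we may treat $Y$ as independent of the block's observations, with negligible error. We call this *decoupling*.

**Lemma 1.** *Let $\theta$ be admissible and the policy causal. If a random variable $\hat S$ satisfies $|\hat S|\le B$ and $|\hat S-S|\le W$, then*

$$\mathbb E[f(X+\hat S)-f(X)-\theta(Y)\hat S]=-\tfrac12\sigma^2B\,(1+o(\epsilon))\,\mathbb Ek(Y)+\mathrm{negl}.$$

*Proof.* Within distance $2B$ of $Y$ we have $k=k(Y)(1+O(\delta B))$. The expression inside the expectation therefore equals

$$\int_0^{\hat S}(\theta(X+s)-\theta(Y))\,ds=-\tfrac12k(Y)\hat S^2(1+O(\delta B))+O(b\,k(Y)|\hat S|).$$

Since $|\hat S^2-S^2|\le2BW$, this is $-\frac12k(Y)S^2+O(k(Y)\mathcal E)$, where

$$\mathcal E=\delta BS^2+BW+b|S|.$$

The variable $\mathcal E$ depends only on the block's observations, and $\mathbb E\mathcal E=O(\delta B^2+b\sqrt B)=o(\epsilon B)$. Decoupling and (13) finish the proof. ∎

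**Truncation.** Now let $N=N(\Lambda)$. If $\alpha$ is the Hölder exponent of $\mu$, then $G(m)=O(|m|^{1+\alpha})$. Thus $N$ is at least a constant times $\Lambda^{-\alpha/(1+\alpha)}$. Also $N=O(1/\Lambda)$. Hence

$$N\to\infty,\qquad1/\Lambda\le N^{O(1)},\qquad\Lambda=o(\epsilon).$$

Let $[m]$ be the projection of $m$ onto $J$, and define

$$\tilde g_t(m)=\int_0^m(a_t([s])-a_t(0))\,ds,\qquad\tilde G=\bar{\mathbb E}\tilde g_t,\qquad M=\Lambda^{-2/\nu}.$$

Then $0\le\tilde G\le G$, and $\tilde G=G$ on $J$. Outside $J$, the slope of $\tilde G$ is $\pm\delta$. So the integral of $1/(\Lambda+\tilde G)$ over $[-M,M]\setminus J$ is at most

$$2\delta^{-1}\log(1+M/\Lambda)=O(N^{3/4}\log N). \tag{15}$$

The same bound holds for $1/(\Lambda+G)$ over $I\setminus J$. Therefore

$$\frac{\sigma^2}2\int_J\frac{dm}{\Lambda+G(m)}=N+O(N^{3/4}\log N). \tag{16}$$

We use solutions of

$$\theta'=-c\,(\Lambda+\tilde G(\theta)). \tag{17}$$

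They exist on all of $\mathbb R$ because $\tilde G$ is Lipschitz. They satisfy $(\log k)'=-c\,\mu([\theta])$, which is at most $c\delta$ in absolute value.

**Necessity.** Take $C=N-2N^{4/5}$, $c=2/((1-\epsilon)\sigma^2)$ and $\theta(-B)=m_+$. By (16), $\theta$ stays in $J$ on $[-B,C+B]$. In particular it is admissible.

On $J$, the function $\sum g_t$ is $W$-Lipschitz. Replacing $\theta(X+S)$ by $\theta(Y)$ in the last term of (14) therefore costs $O(Bk(Y)W)$. By decoupling, the mean of this error is $o(\epsilon B)\mathbb Ek(Y)+\mathrm{negl}$, and $\mathbb E[\theta(Y)S]$ is negligible. Lemma 1 with $\hat S=S$ gives

$$\mathbb E\sum\ell_t(a_t)\ge\mathbb E[f(X')-f(X)]+B\,\mathbb E\big[\tfrac12\sigma^2(1+o(\epsilon))k(Y)-G(\theta(Y))\big]-\mathrm{negl}.$$

Here $\frac12\sigma^2k=(\Lambda+G(\theta))/(1-\epsilon)$, so the second expectation on the right is at least $(1+\epsilon/2)\Lambda$. Over consecutive blocks the $f$ terms telescope to a bounded quantity. Hence $\Delta_0(C)>\Lambda$.

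**Sufficiency.** Take $c=2/((1+\epsilon)\sigma^2)$ and $\theta(B)=M$. Define $C$ by $\theta(C-B)=-M$. Then $\theta$ is admissible, and (15), (16) give

$$C=(1+\epsilon)N+O(N^{3/4}\log N)\le N+2N^{4/5}.$$

Use the bid curve $[\theta]$, which has the form stated in (b).

Let $\hat a_t=a_t([\theta(x_t)])$ be the request and $e_t=a_t-\hat a_t$ its correction, so that $|e_t|\le1$. Put $\hat S=\sum\hat a_t$ and $R=\sum e_t$. Since $C>2B$, all corrections in a block have the same sign. If $R>0$ then $X'\le B$, and if $R<0$ then $X'\ge C-B$. As $X'=X+\hat S+R$, we obtain

$$f(X')-f(X+\hat S)\ge M\sum|e_t|. \tag{18}$$

The Lipschitz bound gives

$$\ell_t(a_t)\le\ell_t(\hat a_t)+M|e_t|+(K_t-M)^+, \tag{19}$$

where $\mathbb E(K_t-M)^+=O(M^{-\nu})=O(\Lambda^2)$.

The equality case of (12) implies, for every real $m$,

$$\ell_t(a_t([m]))=m\,(a_t([m])-a_t(0))-\tilde g_t(m).$$

Use this with $m=\theta(x_t)$, and note that $|\theta(x_t)-\theta(Y)|=O(Bk(Y))$. Then

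$$\sum\ell_t(\hat a_t)\le\theta(Y)(\hat S-S)-\sum\tilde g_t(\theta(Y))+O(Bk(Y)W). \tag{20}$$

Combining (18)–(20), Lemma 1 and decoupling yields

$$\mathbb E\sum\ell_t(a_t)\le\mathbb E[f(X')-f(X)]+B\,\mathbb E\big[\tfrac12\sigma^2(1+o(\epsilon))k(Y)-\tilde G(\theta(Y))\big]+O(B\Lambda^2).$$

Now $\frac12\sigma^2k=(\Lambda+\tilde G(\theta))/(1+\epsilon)$, so the second expectation on the right is at most $(1-\epsilon/2)\Lambda$. Since $\Lambda=o(\epsilon)$, summing over blocks gives shortfall at most $\Lambda$. ∎

## Appendix II – Proofs of Theorem 2 and Corollary 1

**Part (a).** We decompose the problem by levels of the marginal value, in the spirit of [10]. Convex duality gives

$$\ell_t(a)=\sup_m\int_0^m(a-a_t(s))\,ds.$$

The integrand is nonincreasing in $s$, so

$$\ell_t(a)=\int_0^\infty(a-a_t(s))^+ds+\int_{-\infty}^0(a_t(s)-a)^+ds. \tag{21}$$

We treat $s>0$ throughout. Negative levels are symmetric.

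Every path $x_t$ in $[0,C]$ with increments $a_t$, whatever its initial state, satisfies

$$\sum_{t=0}^{T-1}(a_t-a_t(s))^+\ge U_T(s). \tag{22}$$

To see this, let $\xi_t$ be the SoC of the auxiliary store and $u_t$ its denied discharge. Then

$$(a_t-a_t(s))^++(x_t-\xi_t)^+\ge u_t+(x_{t+1}-\xi_{t+1})^+.$$

Indeed, the right side is zero if $\xi_t+a_t(s)\ge C$. Otherwise it equals $(x_t+a_t-\xi_t-a_t(s))^+$. Summing and using $\xi_0=C$ proves (22).

The auxiliary store attains equality in (22), so $U_T(s)$ is a minimum over paths with free endpoints. It is therefore nonincreasing in $s>0$ and superadditive over adjacent windows. It is also nondecreasing in $T$. By Fekete's lemma, $\bar U(s)$ exists, and $\mathbb EU_T(s)\le T\bar U(s)$ when $d$ divides $T$. Now (21), (22) and Fatou's lemma give $\Delta_\infty\ge\int\bar U$.

For the reverse inequality, let $R_T$ be the least value of $\sum_{t=0}^{T-1}\ell_t(a_t)$ over feasible paths with $x_0=x_T=C/2$. Dualize the balance equations in (1). The minimax theorem gives

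$$R_T=\sup_{m_0,\dots,m_{T-1}}\Big\{-\sum_{t=0}^{T-1}\int_0^{m_t}a_t(s)\,ds-\frac C2\sum_{t=1}^{T-1}|m_t-m_{t-1}|\Big\}.$$

The expression in braces is an integral over levels. At level $s>0$, each maximal run of slots with $m_t>s$ contributes $-\sum_{\rm run}a_t(s)$, less $C/2$ for each end of the run that is interior to the window.

Call $s>0$ *exceptional* if $\sum_{t=0}^{T-1}a_t(s)<0$, or if the sum of $a_t(s)$ over some initial or final segment is below $-C/2$. Reverse the signs for $s<0$. Let $L_T$ be the Lebesgue measure of the exceptional levels.

During a run, the auxiliary store is denied at least $(-\sum_{\rm run}a_t(s)-C)^+$. So an interior run contributes at most its denied discharge. Runs that touch an end of the window contribute at most zero unless $s$ is exceptional. In that case they exceed their denied discharge by at most $C$ in total. Thus

$$R_T\le\int U_T(s)\,ds+CL_T.$$

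Following an optimal such path in each successive window is a policy with look-ahead $T$. Hence, when $d$ divides $T$,

$$\Delta_T(C)\le\int\bar U(s)\,ds+\frac CT\,\mathbb EL_T. \tag{23}$$

If $s>K_t$ then $a_t(s)=\bar a>0$. Therefore $L_T\le2\max_{0\le t<T}K_t$, whose mean is $o(T)$ by (A2). Letting $T\to\infty$ proves (a).

**Part (b).** Use the block parameters of Appendix I with $N=C$. Fix $s\in(0,m_+]$ and put $v=\mu(s)\in[0,\delta]$. For parameters $c$ and $y_0<y_1$ chosen below, let

$$\theta(x)=\frac{e^{cv(y_1-x)}-1}{e^{cv(y_1-y_0)}-1},\qquad\lambda=\frac v{e^{cv(y_1-y_0)}-1},$$

with limiting values at $v=0$. Then $\theta(y_0)=1$, $\theta(y_1)=0$ and $k=c(\lambda+v\theta)$. For both choices below, $\theta$ is admissible uniformly in $v$.

Apply Lemma 1 to the auxiliary store, with $\hat S=\sum a_t(s)$. Since $\mathbb E\hat S=vB$, decoupling gives

$$\frac1B\mathbb E[f(X+\hat S)-f(X)]=-\lambda+\Big(\frac1c-\frac{\sigma^2}2(1+o(\epsilon))\Big)\mathbb Ek(Y)+\mathrm{negl}. \tag{24}$$

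Let $R=X'-X-\hat S$. Its positive part is the discharge denied in the block.

- Take $c=2(1-\epsilon)/\sigma^2$ and $[y_0,y_1]=[B,C-B]$. Then (24) is at least $-\lambda-\mathrm{negl}$. As in (18), $f(X')-f(X+\hat S)\ge R^+$. Summing over blocks gives $\bar U(s)\le\lambda+\mathrm{negl}$.
- Take $c=2(1+\epsilon)/\sigma^2$ and $[y_0,y_1]=[-B,C+B]$. Then (24) is at most $-\lambda+\mathrm{negl}$. Since $0\le\theta\le1$ on this interval, $f(X')-f(X+\hat S)\le R^+$. Summing gives $\bar U(s)\ge\lambda-\mathrm{negl}$.

For $s>m_+$ we have $\bar U(s)\le\bar U(m_+)$, which is negligible because $\delta C=C^{1/4}$. Also $\bar U(s)=O(s^{-1-\nu})$, since a discharge request requires $K_t\ge s$. Together these bounds make the integral of $\bar U$ outside $J$ negligible. The part of (8) over $I\setminus J$ is negligible too. By part (a),

$$Q((1+2\epsilon)C)-\mathrm{negl}\le\Delta_\infty(C)\le Q((1-2\epsilon)C)+\mathrm{negl}.$$

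The function $CQ(C)$ is nonincreasing, and Hölder continuity gives $Q(C)\ge C^{-O(1)}$. So changing $2\epsilon$ to $3\epsilon$ absorbs the negligible terms. ∎

**Corollary 1.** The two theorems give $C_0(\Lambda)\sim N(\Lambda)$ and $C_\infty(\Lambda)\sim Q^{-1}(\Lambda)$. For fixed marginals, both right sides are proportional to $\sigma^2$. This proves (a).

For (b), rescaling and dominated convergence reduce (6) and (8) to the standard beta and zeta integrals:

$$N(\Lambda)\sim\frac{\pi\sigma^2\kappa^{-1/(\gamma+1)}}{\sin(\pi/q)\,((\gamma+1)\Lambda)^{1/q}},\qquad Q(C)\sim\frac{2\,\Gamma(q)\zeta(q)}{\gamma\,\kappa^{1/\gamma}}\Big(\frac{\sigma^2}{2C}\Big)^q. \tag{25}$$

Inverting the second relation and dividing gives (9).

In (c), both $\Lambda N(\Lambda)$ and $CQ(C)$ converge to $\sigma^2/2$ times the length of the zero set of $\mu$. ∎

## Appendix III – Proof of Theorem 3

We use the even-moment inequality for bounded strongly mixing sequences [13, Ch. 2], combined with the maximal inequality of [14]. Under (A1), they give, for each integer $j\ge2$,

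$$\mathbb E\max_{i\le n}\Big|\sum_{t=t_0}^{t_0+i-1}(a_t(s)-\mu(s))\Big|^{2j}=O(n^j), \tag{26}$$

uniformly in $s$ and $t_0$.

**Part (a).** The upper bound in (10) follows from Theorem 1 and (25).

For the lower bound, let $\varphi$ be smooth and nonincreasing on $\mathbb R$, and bounded together with its first two derivatives. Set

$$\theta(x)=\frac{\sigma^2}{\kappa C}\,\varphi(x/C).$$

Let $D$ be the least multiple of $d$ above $H+C$, and use blocks of length $B\sim C^{3/2}D^{1/4}$. For large $C$,

$$B\ge C^{3/2},\qquad B=o(C^2),\qquad D=o(B),\qquad C\sqrt D=o(B).$$

The state $X$ decouples from all but the first $D$ slots of the block. Those slots contribute $O(\sqrt D)$ to $S$ in $L^2$. Their contribution to $\sum g_t(\theta(X))$ has mean $O(D/C^2)$, because $\theta=O(1/C)$. Since also $k=O(C^{-2})$ and $G(m)\sim\kappa m^2/2$, we get

$$\begin{aligned}
\mathbb E[\theta(X)S]&=o(B/C^2),\\
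\mathbb E[k(X)S^2]&=\sigma^2B\,\mathbb Ek(X)+o(B/C^2),\\
\mathbb E\sum g_t(\theta(X))&=\tfrac12\kappa B\,\mathbb E\theta(X)^2+o(B/C^2).
\end{aligned}$$

Two errors remain in (14). First, the second-order Taylor expansion of $f(X+S)$ has remainder $O(|S|^3/C^3)$. By (26), its mean is $O(B^{3/2}/C^3)=o(B/C^2)$.

Second, replacing $\theta(X+S)$ by $\theta(X)$ costs $O(|S|W'/C^2)$, where

$$W'=\sum\big(a_t(\sup|\theta|)-a_t(-\sup|\theta|)\big).$$

The summands lie in $[0,2]$ and have mean $O(1/C)$. Their covariances at lag $j\ge1$ are $O(\min\{1/C,\beta(j)\})$. So $\operatorname{Var}W'=O(B/\sqrt C)$ and $\|W'\|_2=O(B/C)$. By Cauchy–Schwarz, this error also has mean $O(B^{3/2}/C^3)$.

Substitute these estimates in (14) and average over all starting slots $t_0$. The shortfall of any policy, with any occupation limit $\Pi_C$, is at least

$$\frac{\sigma^4}{2\kappa C^2}\Big(\int(-\varphi'-\varphi^2)\,d\Pi_C+o(1)\Big). \tag{27}$$

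For $0<\omega<\pi$, take $\varphi_\omega(y)=-\omega\tan(\omega(y-\frac12))$ on $[0,1]$, extended to $\mathbb R$ as required above. The integrand equals $\omega^2$. Letting $\omega\uparrow\pi$ proves (10).

Now suppose the policies satisfy (10), and let $\Pi$ be a limit point of $\Pi_C$. By (27),

$$\int(-\varphi'-\varphi^2)\,d\Pi\le\pi^2.$$

Take $\varphi=\varphi_\omega+z\chi$ on $[0,1]$, where $\chi$ is smooth, $\chi(0)=\chi(1)=0$, and $|z|$ is small. Let $\omega\uparrow\pi$, noting that $\varphi_\omega\chi$ stays bounded. Then let $z\to0$ from both sides. This gives

$$\int_{(0,1)}\frac{(\chi(y)\sin^2\pi y)'}{\sin^2\pi y}\,\Pi(dy)+\chi'(0)\,\Pi\{0\}+\chi'(1)\,\Pi\{1\}=0.$$

Compactly supported $\chi$ show that $\Pi$ is a multiple of $\sin^2(\pi y)\,dy$ on $(0,1)$. The integral then vanishes for every $\chi$, so there are no atoms at the endpoints. Normalization identifies $\Pi$.

**Part (b).** Theorem 2 and (25) give (11) for $H=\infty$, and hence the lower bound for every $H$.

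Let $T$ be the largest multiple of $d$ not exceeding $\min\{H,C^3\}$. Then $T/C^2\to\infty$. By (23), it suffices to show that $\mathbb EL_T=O(1/C)$.

Fix $s>0$, put $v=\mu(s)$, and suppose $Cv\ge1$. A segment of length $i$ whose sum is below $-C/2$ has centered sum below $-C/2-iv$. Let $n_0=\lceil C/v\rceil$. Apply (26) and Markov's inequality to initial or final segments, first with $i\le n_0$ and then with $2^ln_0<i\le2^{l+1}n_0$ for $l\ge0$. The probability that such a segment exists is at most

$$\sum_{l\ge0}O\Big(\frac{(2^ln_0)^j}{(2^lC)^{2j}}\Big)=O((Cv)^{-j}).$$

The whole sum is negative with probability $O((Tv^2)^{-j})$, which satisfies the same bound. Negative levels are symmetric.

Since $\mu$ is monotone and $\mu'(0)>0$, $|\mu(s)|$ is at least a constant times $\min\{|s|,1\}$. An exceptional level also requires $K_t\ge|s|$ for some slot of the window, which has probability $O(C^3|s|^{-1-\nu})$. Therefore

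$$\mathbb EL_T=O\Big(\int_0^1\min\{1,(Cs)^{-2}\}\,ds+\int_1^\infty\min\{C^{-j},C^3s^{-1-\nu}\}\,ds\Big).$$

Split the last integral at $s=C^{4/\nu}$ and take $j\ge2+4/\nu$. Both integrals are then $O(1/C)$. ∎
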